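\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Weighted and discrete FDR procedures that never lose a Benjamini--Hochberg discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grouping, data-adaptive weighting and adjustment for discreteness usually add power to the Benjamini--Hochberg (BH) procedure, but on a given data set they can forfeit some of its discoveries. We construct non-randomized procedures that reject, for every data set, all that BH rejects at the same level, and that control the false discovery rate non-asymptotically under independence. Two are step-up procedures. A third chooses groups, thresholds and tuning parameters from the data and is also conservative under positive block dependence. In mixture models for Binomial and Fisher's exact tests it matches, up to a vanishing change of level, every procedure that contains BH and controls the false discovery proportion against all alternatives. A variant that only promises as many rejections as BH also matches the procedures that do not contain BH. We find the sharp loss of level that the guarantee forces on Storey's procedure, and prove that for sparse signals Storey's procedure admits no comparable improvement of its own.
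\end{abstract}

\section{Introduction}

When many Binomial tests (BTs) or Fisher's exact tests (FETs) are conducted, the null distributions of the p-values are discrete and differ between tests. The BH procedure of Benjamini and Hochberg (1995) controls the false discovery rate (FDR) in this ``discrete paradigm'' but leaves three resources unused: the proportion of false null hypotheses, the differences between groups of hypotheses, and the gaps in the null distributions. The first is used by Storey et al.\ (2004), the second by Hu et al.\ (2010), and the third by Heyse (2011) and D\"ohler et al.\ (2018). The weighted FDR (``wFDR'') procedure of Chen, Doerge and Sarkar (2020) was designed with all three in mind.

Using these resources carries a risk. In the drug safety study of Chen et al.\ (2020), wFDR makes 39 discoveries against 36 for BH, yet it misses Bupropion, which BH finds and for which there is outside evidence. These authors point out that the procedures of D\"ohler et al.\ (2018) can be more conservative than BH. They compare the rejection counts of wFDR and an adaptive BH procedure only on an event defined through the weights. They leave open both a wider comparison and the choice of the number of groups and of the tuning parameter.

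We ask whether all three resources can be used in full by a procedure that is never worse than BH at the same level. The answer is yes. If BH is replaced by its adaptive version, the answer is no.

\subsection{Main contributions}

Theorem \ref{thm1} gives two conservative step-up procedures that contain BH for every data set. One uses learned weights, such as those of wFDR, and the other uses the discrete null distributions. In the simplest case the theorem says that, once BH at level $\alpha$ has made a rejection, one may report the larger of its rejection set and that of Storey's procedure at level $(1-\eps_m)\alpha$. For $m$ hypotheses, $\eps_m$ is of order $\sqrt{m^{-1}\log m}$.

Theorems \ref{thm2} and \ref{thm3} are the main results. They concern a ``certified procedure'' that searches over partitions, groupwise thresholds and groupwise tuning parameters. It contains BH and is conservative for every $m$, under independence and under positive block dependence. It also obeys a non-asymptotic oracle inequality against arbitrary competitors, including randomized ones and ones that know the model. No empirical distribution is assumed to converge, and signals may be sparse.

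Theorem \ref{thm4} shows what the guarantee costs. The factor $\eps_m$ is asymptotically sharp, including its constant, among all procedures. When BH makes few rejections, beating it takes evidence of order $\log m$. A procedure that is never worse than Storey's needs evidence of order $m$ to beat it.

\subsection{Relation to existing FDR procedures}

The relevant methods fall into three classes.
\begin{itemize}
\item Class I: uniform improvements of BH. Solari and Goeman (2017) replace $m$ by $m-1$ once BH has made a rejection, and we borrow their device of waiting for that rejection. D\"ohler et al.\ (2018) give a rescaled discrete procedure that contains BH, and report that it gains less than their main proposals. The e-closure principle (Xu et al., 2025) has produced improvements under general positive regression dependence (Goeman, 2026; Ramdas, 2026), a wider model than ours. We know of no oracle power result for this class.

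\item Class II: adaptive, weighted or discrete procedures that need not contain BH. Besides those above, these include Nandi and Sarkar (2018), Ignatiadis and Huber (2021), Zhao and Zhou (2024), and the asymptotically optimal weights of Durand (2019). The leave-one-out step in the proof of Theorem \ref{thm1} comes from this literature, in particular from Blanchard and Roquain (2009) and D\"ohler et al.\ (2018). Ignatiadis et al.\ (2026) obtain tiny uniform improvements of adaptive procedures. Theorem \ref{thm4} shows that, for Storey's procedure and sparse signals, such improvements have to be tiny.

\item Class III: confidence bounds on the number of false discoveries (Genovese and Wasserman, 2004; Katsevich and Ramdas, 2020; P\'erier et al., 2026). Our certificates are elementary bounds of this kind. What is new is Lemma \ref{lem1}, which allows a data-dependent choice between BH and a certified set without lowering the level of BH.
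\end{itemize}

\subsection{Organization of article}

Section 2 presents the procedures and their conservativeness. Section 3 studies power, Section 4 treats BTs and FETs, and Section 5 is a discussion. The proofs of the theorems and of Lemma \ref{lem1} are in the appendices.

\section{Procedures that contain BH in the discrete paradigm}

\subsection{Multiple testing with known null distributions}

There are $m\ge2$ p-values $p_1,\dots,p_m$, and $I_0$ indexes the true null hypotheses. We are given distribution functions $F_i$ with $F_i(t)\le t$ on $[0,1]$, such that $\Pr(p_i\le t)\le F_i(t)$ for $i\in I_0$. For BTs and FETs, $F_i$ is the null distribution given the margins, and all statements are conditional on the margins. The choice $F_i(t)=t$ is always allowed.

For a rejection set $\cR$, put $V(\cR)=|\cR\cap I_0|$. Its false discovery proportion is $\FDP(\cR)=V(\cR)/(|\cR|\vee1)$, and its number of true discoveries is $\TD(\cR)=|\cR|-V(\cR)$. Fix $\alpha\in(0,1)$. A procedure is \emph{conservative} if $\FDR=\E[\FDP]\le\alpha$. With $\tau_k=\alpha k/m$, the BH procedure is given by
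\[
R_\BH=\max\{k\ge0:\#\{i:p_i\le\tau_k\}\ge k\},\qquad \cR_\BH=\{i:p_i\le\tau_{R_\BH}\}.
\]
For $\lambda\in[\alpha,1)$, let $S=\{i:p_i\le\lambda\}$. Storey's procedure at level $\alpha'$ is the step-up procedure with critical values $\min\{\lambda,\alpha'k(1-\lambda)/(m-|S|+1)\}$. It makes $R_\St(\alpha')$ rejections.

All our procedures obey one convention. If $F_i(\alpha)>0$ for every $i$ and $R_\BH=0$, we say that the \emph{gate is closed} and reject nothing. Otherwise the gate is open. The gate is unavoidable for uniform null p-values (Theorem \ref{thm4}). In the discrete paradigm a single test that cannot reach level $\alpha$ keeps it open. At $\alpha=0.05$, one two-sided BT with total count at most $5$ suffices.

\subsection{Rationale for the procedures}

Let $I_*=\{i\in I_0:F_i(\alpha)>0\}$ and $m_*=|I_*|$. Each member of $I_*$ contributes at most $\alpha/m$ to the FDR of BH, and no other hypothesis contributes. If $m_*=m$, every hypothesis is null and the gate alone gives $\FDR\le\Pr(R_\BH\ge1)\le\alpha$. In every other case at least $\alpha/m$ is unspent.

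Spending this amount directly raises the level by the factor $m/(m-1)$. We use it instead to pay for the chance of wrongly concluding that much more can be rejected. Since error probabilities decay exponentially, an allowance of order $1/m$ costs only logarithmic factors.

There is also a selection effect. The FDR of BH may be an average of many zeros and a few large values of the FDP. If BH were replaced by a set with FDP near $\alpha$ exactly when its own FDP is zero, the FDR could nearly double. Lemma \ref{lem1} gives a condition that excludes this.

\subsection{Two step-up procedures and their conservativeness}

Let $q_i=1-F_i(\lambda)$, and let $(1-\lambda)Y_0$ be Binomial with $m-1$ trials and success probability $1-\lambda$. Define
\begin{equation}\label{eq:eps}
\eps_m=\min\bigl\{\eps\ge0:\ \E\max\{Y_0,(1-\eps)m\}\le m\bigr\}.
\end{equation}
For $m=10^4$ and $\lambda=1/2$, the Normal approximation gives $\eps_m\approx0.02$.

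Each procedure specifies intervals $J_i(k,S)\subseteq[0,\lambda]$ for $i\in S$ that increase with $k$. It finds the largest $R\ge0$ such that at least $R$ indices $i\in S$ have $p_i\in J_i(R,S)$, and rejects those indices.

\begin{itemize}
\item \textbf{Weighted step-up procedure.} For each $A\subseteq\{1,\dots,m\}$, let $\rho(i\mid A)$, $i\notin A$, be any non-negative numbers with sum at most $1$. Put
\[
D(A)=\Bigl((1-\eps_m)m-\sum_{i\notin A}q_i^{-1}\Bigr)_+,\qquad
c_i=1+q_i\,D(S\setminus\{i\})\,\rho(i\mid S\setminus\{i\}),
\]
and $J_i(k,S)=[0,\min\{\lambda,c_i\tau_k\}]$.

\item \textbf{Discrete step-up procedure.} Let $\Phi_n(t)$ be the sum of the $n$ largest among $F_1(t)/q_1,\dots,F_m(t)/q_m$. Put
\[
J_i(k,S)=[0,\tau_k]\cup\{t\in[0,\lambda]:\Phi_{m-|S|+1}(t)\le(1-\eps_m)\alpha k\}.
\]
\end{itemize}

Here $D$ is a cautious estimate of the number of false null hypotheses, and $\rho$ distributes the budget they leave unspent. For groups $G_1,\dots,G_l$ one may take
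\[
\rho(i\mid A)=\frac{|A\cap G_j|+1}{(|A|+l)\,|G_j\setminus A|},\qquad i\in G_j\setminus A.
\]
When $q_i=1-\lambda$ this gives $c_i=1+D(S\setminus\{i\})/(mw_j)$, where $w_j$ is the weight of Nandi and Sarkar (2018) used by wFDR. Sums of the form $\Phi_n$ are due to D\"ohler et al.\ (2018).

\begin{theorem}\label{thm1}
Both step-up procedures reject all of $\cR_\BH$ for every data set, and both are conservative when the p-values are independent. When the gate is open, the discrete step-up procedure also makes every rejection of Storey's procedure at level $(1-\eps_m)\alpha$. For fixed $\lambda$,
\[
\eps_m\sim\sqrt{\frac{\lambda}{1-\lambda}\,\frac{\log m}{m}}\qquad(m\to\infty).
\]
\end{theorem}

\subsection{The certified procedure and its conservativeness}

The next results hold under the following assumption, in which $B\ge1$ is known.
\begin{itemize}
\item[(A)] There are standard uniform variables $U_i$, $i\in I_0$, such that $p_i\le t$ implies $U_i\le F_i(t)$. They split into independent blocks of size at most $B$. For each $i\in I_0$ and each increasing Borel set $\Gamma\subseteq[0,1]^m$, the map $u\mapsto\Pr((p_1,\dots,p_m)\in\Gamma\mid U_i\le u)$ is non-decreasing.
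\end{itemize}
Independent p-values satisfy (A) with $B=1$, by the quantile transform. It also holds when each $p_i$ is a non-decreasing function of the $i$th coordinate of a Normal vector whose correlation matrix is non-negative and block diagonal with blocks of size at most $B$. The blocks need not be known. Put
\[
L=\log(2m^2/\alpha),\qquad \alpha_k=\alpha-\frac{\alpha}{m}-\sqrt{\frac{2\alpha BL}{k}}.
\]

\begin{lemma}\label{lem1}
Assume (A) and $m_*<m$. Let $T$ be a function of the p-values, with values in $\{1,\dots,m\}$, that is non-increasing in each of them. Suppose that, outside an event of probability at most $\alpha/(2m)$, a rejection set $\cR$ satisfies one of the following:
\[
\text{(i) }\cR=\varnothing;\qquad\text{(ii) }\cR=\cR_\BH\text{ and }T=R_\BH;\qquad\text{(iii) }\FDP(\cR)\le\alpha_T.
\]
Then $\E[\FDP(\cR)]\le\alpha$.
\end{lemma}

With $T=R_\BH\vee1$, the lemma lets one replace $\cR_\BH$ by any set, found by any means, whose FDP is at most $\alpha_T$ with confidence $1-\alpha/(2m)$. A larger $T$ lets us gain even when BH rejects little.

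Arrange the hypotheses in a fixed order, for instance by total count. Fix a finite set $\cA\subset[0,1]$ of size $d$ that contains $0,\tau_1,\dots,\tau_m$. In the discrete paradigm we include all attainable p-values. A \emph{rule} $r$ assigns to each $i$ a threshold $t_i\in\cA$ and a tuning parameter $\lambda_i\in\cA$ with $F_i(\lambda_i)<1$. Let $n(r)$ be the number of maximal runs of consecutive indices on which $(t_i,\lambda_i)$ is constant. These runs are the groups of the rule. Define
\begin{gather*}
\cR_r=\{i:p_i\le t_i\},\qquad a_i=\frac{F_i(t_i)}{1-F_i(\lambda_i)},\qquad \hat V_r=\sum_{i=1}^m a_i\one\{p_i>\lambda_i\},\\
v_r=\sum_{i=1}^mF_i(t_i)(1+a_i),\qquad L_r=L+n(r)\log(2md^2),\qquad
\bar V_r=\hat V_r+\sqrt{2Bv_rL_r}+BL_r.
\end{gather*}
The certified procedure has an \emph{inclusive} version and a \emph{counting} version.
\begin{itemize}
\item \textbf{Certifying.} A pair $(r,k)$ with $1\le k\le m$ is certified if $\bar V_r\le\alpha_k|\cR_r|$ and, in addition, $\min_it_i\ge\tau_k$ (inclusive version) or $|\cR_r|\ge k$ (counting version).
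\item \textbf{Rejecting.} Among the certified pairs with $k\ge R_\BH$, take one that maximizes $|\cR_r|$, breaking ties in a fixed way, and reject $\cR_r$. If there is no such pair, reject $\cR_\BH$.
\end{itemize}

\begin{theorem}\label{thm2}
For every data set, the inclusive version rejects all of $\cR_\BH$ and the counting version makes at least $R_\BH$ rejections. Under (A), both versions are conservative.
\end{theorem}

Thus the number of groups, their boundaries, their thresholds and their tuning parameters can all be chosen to maximize the number of rejections on the data being tested.

\section{Power study}

\subsection{Comparison with arbitrary procedures}

Take $B=1$ and let $H_i=0$ indicate a true null hypothesis. The following model is used only to assess power.
\begin{itemize}
\item[(M)] The indices split into $l$ intervals. The pairs $(H_i,p_i)$ are independent, and are identically distributed within each interval. Moreover $p_i\in\cA\setminus\{0\}$, $\Pr(H_i=0)>0$, the law of $p_i$ given $H_i=0$ is $F_i$, and $\Pr(H_i=0\mid p_i)$ is non-decreasing in $p_i$.
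\end{itemize}
Choose any $\lambda_i^*\in\cA$, constant on each interval, with $F_i(\lambda_i^*)<1$. Put
\[
\omega=\max_i\frac1{1-F_i(\lambda_i^*)},\qquad b=\max_i\frac1{\Pr(H_i=0\mid p_i>\lambda_i^*)},\qquad \Lambda=L+2l\log(2md^2).
\]
The procedure is told neither the intervals nor the $\lambda_i^*$. The factor $b\ge1$ measures the share of false null hypotheses among large p-values. Section 4 removes it for BTs and FETs.

\begin{theorem}\label{thm3}
Assume (M) and let $0<\eps<\alpha$. Let $\cR$ be the output of the certified procedure. Let $\cQ$ be any rejection set computed from the p-values, the model and independent randomization. For the inclusive version, assume $\cQ\supseteq\cR_\BH$. With a sufficiently large absolute constant $C$, put
\[
s_0=Cb\omega\Lambda\eps^{-3}\ \text{ (inclusive version)},\qquad s_0=Cb\omega\Lambda\eps^{-2}\ \text{ (counting version)}.
\]
Then the following holds with probability at least $1-3\alpha/m^2$. If the gate is open, $|\cQ|\ge s_0$ and $b\,\FDP(\cQ)\le\alpha-\eps$, then
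\[
|\cR|\ge|\cQ|\qquad\text{and}\qquad\FDP(\cR)\le\alpha+\eps,
\]
and, when $b=1$,
\[
\TD(\cR)\ge\frac{1-\alpha-\eps}{1-\alpha+\eps}\,\TD(\cQ)-1.
\]
\end{theorem}

If $l$, $b$ and $\omega$ are bounded and $d$ is polynomial in $m$, we can let $\eps\to0$ as soon as the competitor makes many more than $\log m$ rejections.

\subsection{The price of never being worse}

In this subsection $F_i(t)=t$ and $0<\alpha<\lambda<1$ are fixed. Let $\mathcal K(X)$ denote the Kullback--Leibler divergence of the law of a random vector $X$ from the uniform law on its cube.

\begin{theorem}\label{thm4}
Let $R$ be the number of rejections of a possibly randomized procedure that is conservative for all independent p-values whose null members are uniform. Below, $C'$ depends only on $\alpha$ and $\lambda$.
\begin{enumerate}
\item[(i)] If $R\ge R_\BH$ always, then $R=0$ almost everywhere on $\{R_\BH=0\}$.
\item[(ii)] If $R\ge\max\{R_\BH,R_\St((1-\eps)\alpha)\}$ whenever $R_\BH\ge1$, where $0\le\eps<1$, then $\eps\ge(1-o(1))\eps_m$.
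\item[(iii)] If $R\ge R_\BH$ always, then for every law under which $p_1\le\alpha/m$ and $p_1$ is independent of the other p-values,
\[
\Pr\bigl(R>R_\BH,\ R_\BH\le m^{1/4}\bigr)\le C'\,\frac{1+\mathcal K(p_2,\dots,p_m)}{\log m}.
\]
\item[(iv)] If $R\ge R_\St(\alpha)$ always, then for every law of the p-values,
\[
\Pr\Bigl(R>R_\St(\alpha),\ \min_ip_i\le\frac{\alpha(1-\lambda)}m\Bigr)\le C'\,\frac{1+\mathcal K(p_1,\dots,p_m)}{m}.
\]
\end{enumerate}
\end{theorem}

Part (i) is a familiar consequence of the equality of Simes (1986). Part (ii) shows that Theorem \ref{thm1} is sharp. Part (iv) applies, for example, to independent Normal shifts $\mu_i$ with $\sum_i\mu_i^2=o(m)$, however informative the groups are.

One example separates three regimes. Let the p-values be independent. Let $p_1$ be uniform on $(0,\alpha(1-\lambda)/m)$, let a block of $n$ further p-values be uniform on $(0,1/2)$, and let the rest be uniform null p-values. Suppose $n\to\infty$ and $n=o(m)$. The expected number of p-values below $t$ is at most $1+(m+n)t$, and Storey's estimate of the null proportion tends to $1$. Chernoff's bound then shows that $R_\BH$ and $R_\St(\alpha)$ are bounded in probability.
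\begin{itemize}
\item Without any constraint, a known block can be found for every such $n$. Reject it when all its p-values are at most $1/2$. The FDR of this rule never exceeds $\max_j j2^{-j}/n=1/(2n)$.
\item A procedure that is never worse than BH makes $O_P(1)$ rejections if $n=o(\log m)$, by (iii). If $n/\log m\to\infty$, the inclusive version with $\cA=\{0,\tau_1,\dots,\tau_m,1/2\}$ makes at least $n$, with probability tending to one. Indeed, take $k=\lfloor n/2\rfloor$, with $(t_i,\lambda_i)=(1/2,1/2)$ on the block and $(\tau_k,0)$ elsewhere. Then $\bar V_r\le\alpha n/2+o(n)$ and $\alpha_k\to\alpha$.
\item A procedure that is never worse than Storey's makes $O_P(1)$ rejections for every such $n$, by (iv).
\end{itemize}

\section{Application to Binomial tests and Fisher's exact tests}

Consider $m$ pairs of Poisson counts tested for equal means by two-sided BTs. Suppose the pairs of means are drawn independently from an arbitrary law that gives positive probability to equal, positive means. Condition on the totals and sort by them, so that hypotheses with equal totals form intervals. Then $\Pr(H_i=0)$ is the ``conditional proportion'' of Chen et al.\ (2020).

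Given a total $n$, the first count $x$ is Binomial with some success probability $\vartheta$, and the p-value is strictly decreasing in $z=|x-n/2|$. The likelihood ratio of $z$ against the null is proportional to $\cosh(z\log\{\vartheta/(1-\vartheta)\})$. It is non-decreasing in $z$, and this survives limits and mixing over $\vartheta$. So (M) holds.

For FETs with common numbers of trials, the conditional likelihood ratio is proportional to $\psi^x$, where $\psi$ is the odds ratio. Under the analogous assumption on the pairs of success probabilities, the same argument gives (M) for one-sided tests, and for two-sided tests with equal arms.

\begin{corollary}\label{cor1}
In these models let $\omega=\max_i1/\Pr(p_i=1\mid H_i=0)$, and define $s_0$ with $b=1$. Let $\cQ$ be any procedure with $\Pr(\FDP(\cQ)>\alpha-\eps)\le\delta$ for all independent p-values with null distributions $F_i$. For the inclusive version, assume $\cQ\supseteq\cR_\BH$. Then
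\[
\Pr\bigl(\text{the gate is open},\ |\cQ|\ge s_0,\ |\cR|<|\cQ|\bigr)\le\delta+3\alpha/m^2.
\]
\end{corollary}

\begin{proof}
The event does not involve the $H_i$, so we may redraw them. Given the p-values, declare hypothesis $i$ null, independently of the others, with probability $\Pr(H_i=0\mid p_i)/\Pr(H_i=0\mid p_i=1)$. The null distributions are unchanged and (M) still holds. If $\lambda_i^*$ is the largest point of $\cA$ below $1$, the new model has $b=1$. Apply Theorem \ref{thm3} and the guarantee of $\cQ$ in the new model.
\end{proof}

For BTs with largest total $N\ge1$, we have $l\le N+1$, $\omega\le\sqrt{2N}$ and $d\le m+1+(N+1)^2$. If $N=O(\log m)$, as happens with high probability for bounded means, then $\omega\Lambda=O(\log^{5/2}m)$ for fixed $\alpha$. Once the number of discoveries is of larger order than this, no grouping, weighting or randomization that controls the FDP against all alternatives beats the counting version by more than a vanishing change of level.

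\section{Discussion}

Adaptivity, grouping and discreteness can be exploited without risking a BH discovery. The reason is that BH leaves $\alpha/m$ unspent when a single null hypothesis is false. Storey's procedure leaves only an exponentially small amount, which is too little.

The results have limitations. The step-up procedures are simple to compute and give up little level, but we claim no optimality for them beyond Theorem \ref{thm4}(ii). The certified procedure departs from BH only in large problems: for $m=10^4$, $\alpha=0.05$ and $B=1$, the condition $\alpha_k>0$ already requires $k$ near $900$. We have not studied how to speed up its finite search. The power comparison covers competitors whose realized FDP is small. It excludes devices such as rejecting everything with probability $\alpha$. We do not know whether $\eps^{-3}$ can be improved to $\eps^{-2}$ for the inclusive version.

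\section*{References}
\begingroup\small\parindent=0pt\parskip=2pt

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.

Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.

Chen, X., Doerge, R. W. and Sarkar, S. K. (2020). A weighted FDR procedure under discrete and heterogeneous null distributions. \emph{Biom. J.} 62; arXiv:1502.00973.

D\"ohler, S., Durand, G. and Roquain, E. (2018). New FDR bounds for discrete and heterogeneous tests. \emph{Electron. J. Stat.} 12, 1867--1900; arXiv:1706.08250.

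Durand, G. (2019). Adaptive p-value weighting with power optimality. \emph{Electron. J. Stat.} 13; arXiv:1710.01094.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.

Goeman, J. J. (2026). A uniform improvement of the Benjamini--Hochberg procedure via e-closure. Preprint.

Heyse, J. F. (2011). A false discovery rate procedure for categorical data. In \emph{Recent Advances in Biostatistics}, 43--58. World Scientific.

Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. \emph{J. Amer. Statist. Assoc.} 105, 1215--1227.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 720--751.

Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

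Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 3465--3487.

Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.

P\'erier, R., Blanchard, G., D\"ohler, S., Durand, G. and Roquain, E. (2026). Confidence envelopes for the false discoveries with heterogeneous data. arXiv:2604.11812.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.

Solari, A. and Goeman, J. J. (2017). Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. \emph{Biom. J.} 59, 776--780.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.

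Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. Preprint.

Zhao, H. and Zhou, H. (2024). $\tau$-censored weighted Benjamini--Hochberg procedures under independence. \emph{Biometrika} 111, 479--496.

\endgroup

\appendix

\section{Proof of Theorem \ref{thm1}}

\textbf{Step 1: containment.} Enlarging the intervals of a step-up procedure enlarges its rejection set, and $J_i(k,S)\supseteq[0,\tau_k]$. So both procedures contain BH. The claim on Storey's procedure follows from $\Phi_n(t)\le nt/(1-\lambda)$.

If $m_*=m$, the gate gives $\FDR\le\Pr(R_\BH\ge1)\le\alpha$. Assume from now on that $m_*<m$, and ignore the gate, which can only lower the FDP.

\textbf{Step 2: leaving one out.} Let $R^{(i)}\ge1$ be the value of $R$ when $p_i$ is replaced by $0$, and let $J^{(i)}=J_i(R^{(i)},S\cup\{i\})$. Neither depends on $p_i$. If $p_i\in J_i(k,S\cup\{i\})$, the replacement changes neither $S$ nor the counts at ranks $k$ and above. Hence
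\begin{equation}\label{eq:loo}
i\text{ is rejected}\iff p_i\in J^{(i)},\qquad\text{and in that case }R=R^{(i)}.
\end{equation}
Write $F_i(J)=\sup_{t\in J}F_i(t)$ and $e_i=mF_i(J^{(i)})/(\alpha R^{(i)})$. For $i\in I_0$, let $q_i'=\Pr(p_i>\lambda)\ge q_i$. By \eqref{eq:loo} and independence,
\begin{equation}\label{eq:sum}
\FDR\le\frac\alpha m\sum_{i\in I_0}\E[e_i]=\frac\alpha m\,\E\sum_{i\in I_0\setminus S}\frac{e_i}{q_i'}.
\end{equation}

\textbf{Step 3: a dichotomy.} For every data set, one of the following holds:
\[
\text{(a) }J^{(i)}=[0,\tau_{R^{(i)}}]\text{ for all }i\notin S;\qquad
\text{(b) }\sum_{i\notin S}e_i/q_i\le(1-\eps_m)m.
\]
For the weighted procedure, (a) holds if $D(S)=0$. If $D(S)>0$, then $e_i\le1+q_iD(S)\rho(i\mid S)$ for $i\notin S$. The sum in (b) is then at most $\sum_{i\notin S}q_i^{-1}+D(S)=(1-\eps_m)m$.

For the discrete procedure, replacing any $p_i>\lambda$ by $0$ yields the same multiset of p-values in $[0,\lambda]$. So $R^{(i)}=k$ and $J^{(i)}=J$ are common to all $i\notin S$. The two sets whose union is $J$ are intervals starting at $0$, so $J$ equals one of them. If it is the first, (a) holds. If it is the second, monotonicity of the $F_i$ gives
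\[
\sum_{i\notin S}F_i(J)/q_i\le\sup_{t\in J}\Phi_{m-|S|}(t)\le(1-\eps_m)\alpha k,
\]
which is (b).

\textbf{Step 4: conservativeness.} In case (a), $e_i\le\one\{F_i(\alpha)>0\}$ for $i\notin S$. Put $Y=\sum_{i\in I_*}\one\{p_i>\lambda\}/q_i'$. Then \eqref{eq:sum} gives
\[
\FDR\le\frac\alpha m\,\E\max\{Y,(1-\eps_m)m\}.
\]
The sum $Y$ has at most $m-1$ independent terms, each with mean $1$ and values in $[0,1/(1-\lambda)]$. Each term is dominated in convex order by the variable with mean $1$ supported on the endpoints of that interval. The function $y\mapsto\max\{y,(1-\eps_m)m\}$ is convex and non-decreasing, so $Y$ may be replaced by $Y_0$. Now \eqref{eq:eps} gives $\FDR\le\alpha$.

\textbf{Step 5: the size of $\eps_m$.} Let $Z=m-1-Y_0$, which has mean $0$ and variance $\sigma^2=(m-1)\lambda/(1-\lambda)$. Then
\begin{equation}\label{eq:Z}
\E\max\{Y_0,(1-\eps)m\}=m-1+\E(Z+1-\eps m)_+.
\end{equation}
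For fixed $a>0$ and $x=a\sigma\sqrt{\log m}$, we have
\begin{equation}\label{eq:md}
\E(Z-x)_+=m^{(1-a^2)/2+o(1)}.
\end{equation}
For the upper bound, Bernstein's inequality gives $\Pr(Z>y)\le\exp\{-xy/(2\sigma^2+2x/3)\}$ for $y\ge x$, and we integrate over $y$. For the lower bound, $\E(Z-x)_+\ge\sigma\Pr(Z>x+\sigma)$. By Cram\'er's theorem, this probability is asymptotic to the corresponding Normal tail, since $x/\sigma=o(m^{1/6})$.

The right side of \eqref{eq:md} tends to $0$ for $a>1$ and to $\infty$ for $a<1$. With \eqref{eq:Z}, this gives $m\eps_m\sim\sigma\sqrt{\log m}$. \qed

\section{Proofs of Lemma \ref{lem1} and Theorem \ref{thm2}}

\subsection{Proof of Lemma \ref{lem1}}

Let $N_k=\#\{i\in I_*:U_i\le\tau_k\}$. We compare the FDP with $N_T/T$. The uniform variables matter here: the FDP of BH on discrete p-values can lie far below its bound, whereas $N_T/T$ cannot when $T$ is large.

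\textbf{Step 1: the mean of $N_T/T$.} This is the telescoping argument of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008). Fix $i\in I_*$. The set $\{T\le k\}$ is increasing, so $h_k(u)=\Pr(T\le k\mid U_i\le u)$ is non-decreasing in $u$. With $h_0\equiv0$,
\[
\E\frac{\one\{U_i\le\tau_T\}}{T}=\frac\alpha m\sum_{k=1}^m\{h_k(\tau_k)-h_{k-1}(\tau_k)\}
\le\frac\alpha m\sum_{k=1}^m\{h_k(\tau_k)-h_{k-1}(\tau_{k-1})\}=\frac\alpha m.
\]
Therefore
\begin{equation}\label{eq:mean}
\E[N_T/T]\le\alpha m_*/m.
\end{equation}

\textbf{Step 2: a lower bound on $N_T/T$.} The count $N_k$ is a sum of independent variables in $[0,B]$, and its mean is $\alpha km_*/m\le\alpha k$. Chernoff's bound gives $\Pr(N_k<\E N_k-x)\le\exp\{-x^2/(2B\alpha k)\}$. So, outside an event of probability at most $me^{-L}=\alpha/(2m)$,
\begin{equation}\label{eq:low}
\frac{N_k}k\ge\frac{\alpha m_*}m-\sqrt{\frac{2\alpha BL}k}=\alpha_k-\frac{\alpha(m-1-m_*)}m\qquad\text{for all }1\le k\le m.
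\end{equation}

\textbf{Step 3: conclusion.} Let $E$ be the event that \eqref{eq:low} fails or that none of (i)--(iii) holds. Then $\Pr(E)\le\alpha/m$. In case (ii), each false discovery $i$ has $U_i\le F_i(\tau_T)\le\tau_T$ and almost surely belongs to $I_*$, so $\FDP(\cR)\le N_T/T$. In case (iii) we apply \eqref{eq:low} with $k=T$. Since $m-1-m_*\ge0$, in all cases
\[
\FDP(\cR)\le\frac{N_T}T+\frac{\alpha(m-1-m_*)}m+\one_E\quad\text{almost surely}.
\]
By \eqref{eq:mean}, the expectation of the right side is at most $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm2}}

The comparisons with BH follow from the requirement $k\ge R_\BH$. Suppose $m_*=m$. The gate gives $\FDR\le\Pr(R_\BH\ge1)=\E[\FDP(\cR_\BH)]$. This is at most $\alpha$ by \eqref{eq:mean} with $T=R_\BH\vee1$, whose proof did not use $m_*<m$. Assume now that $m_*<m$.

\textbf{Step 1: the certificates are valid.} Fix a rule $r$, and for $i\in I_0$ put
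\[
\xi_i=\one\{U_i\le F_i(t_i)\}-a_i\one\{U_i>F_i(\lambda_i)\}.
\]
By (A), $V(\cR_r)-\hat V_r\le\sum_{i\in I_0}\xi_i$. Also $\E\xi_i=0$, $\xi_i\le1$ and $\E\xi_i^2\le F_i(t_i)(1+a_i)$. The block sums are independent and at most $B$. By the Cauchy--Schwarz inequality, their variances add up to at most $Bv_r$. Bernstein's inequality gives $\Pr(V(\cR_r)>\bar V_r)\le e^{-L_r}$. At most $(md^2)^n$ rules have $n$ runs, so
\begin{equation}\label{eq:cert}
\Pr\bigl(V(\cR_r)>\bar V_r\text{ for some }r\bigr)\le e^{-L}\sum_{n\ge1}2^{-n}=e^{-L}\le\frac\alpha{2m}.
\end{equation}

\textbf{Step 2: monotonicity.} Let $K$ be the largest $k$ in a certified pair, with $K=0$ if there is none. Put $T=\max\{1,R_\BH,K\}$. A certified pair has $\alpha_k>0$, because $\bar V_r>0$. Lowering a p-value cannot raise $\bar V_r$ or lower $|\cR_r|$, so the pair stays certified. Hence $T$ is non-increasing in each p-value.

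\textbf{Step 3: conclusion.} Work outside the event in \eqref{eq:cert}. If the procedure outputs a certified $\cR_r$, then $k\le T$ and $\FDP\le\alpha_k\le\alpha_T$. If it falls back on a non-empty $\cR_\BH$, then $K<R_\BH$ and $T=R_\BH$. Otherwise its output is empty. Lemma \ref{lem1} applies. \qed

\section{Proof of Theorem \ref{thm3}}

Let $X$ be a sum of independent variables in $[0,\beta]$, and let $0<\theta\le1$. The bounds $\E e^{\theta X/\beta}\le e^{(\theta+\theta^2)\E X/\beta}$ and $\E e^{-\theta X/\beta}\le e^{-(\theta-\theta^2/2)\E X/\beta}$ show that each of
\begin{equation}\label{eq:ch}
X\le(1+\theta)(\E X+\beta\Lambda/\theta),\qquad \E X\le(1+\theta)(X+\beta\Lambda/\theta)
\end{equation}
fails with probability at most $e^{-\Lambda}$.

\textbf{Step 1: a good event.} Set $\theta=\eps/28$ and $\varphi_i=\Pr(H_i=0\mid p_i)$. Call \emph{extensions} the set $\cQ$ and the sets obtained from it by adding the remaining indices one at a time in increasing order. Let $\mathcal P$ consist of the rules with $\lambda_i=\lambda_i^*$ and at most $2l$ runs. Both $|\mathcal P|$ and $m$ are at most $e^{\Lambda-L}$. For $r\in\mathcal P$, put
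\[
\mu_r=\sum_i\Pr(H_i=0)F_i(t_i)=\E\sum_{i\in\cR_r}\varphi_i.
\]
The definitions give $\E\hat V_r\le b\mu_r$ and $a_i\le\omega$. Since $\varphi_i$ is non-decreasing in $p_i$, we have $\E[\varphi_i\one\{p_i\le t\}]\le\E[\varphi_i]\Pr(p_i\le t)$, that is, $F_i(t)\le\Pr(p_i\le t)$. Hence $\sum_iF_i(t_i)\le\E|\cR_r|$.

By \eqref{eq:ch}, \eqref{eq:cert} and union bounds, each of the following fails with probability at most $e^{-L}=\alpha/(2m^2)$:
\begin{enumerate}
\item[(E1)] $\sum_{i\in\cQ'}\varphi_i\le(1+\theta)(V(\cQ')+\Lambda/\theta)$ for all extensions $\cQ'$;
\item[(E2)] $\mu_r\le(1+\theta)(\sum_{i\in\cR_r}\varphi_i+\Lambda/\theta)$ for all $r\in\mathcal P$;
\item[(E3)] $\hat V_r\le(1+\theta)(b\mu_r+\omega\Lambda/\theta)$ for all $r\in\mathcal P$;
\item[(E4)] $\sum_iF_i(t_i)\le2(|\cR_r|+\Lambda)$ for all $r\in\mathcal P$;
\item[(E5)] $V(\cR_r)\le\bar V_r$ for all rules $r$;
\item[(E6)] $\#\{i\in I_0:p_i\le\tau_k\}\le(1+\theta)(\alpha k+\Lambda/\theta)$ for all $1\le k\le m$.
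\end{enumerate}
For (E1) we condition on the p-values and the randomization, and for (E5) on the $H_i$. Assume that all six hold and that the gate is open.

\textbf{Step 2: imitating the competitor.} Let $\cQ'$ be an extension of size $s\ge s_0$ with $bV(\cQ')\le(\alpha-\eps)s$. We show that $|\cR|\ge s$.

In each interval of (M), select as many indices as $\cQ'$ has there, taking the smallest p-values and breaking ties by index. The selected set is $\cR_r$ for some $r\in\mathcal P$. To see this, let $x$ be the largest selected p-value in an interval. Use threshold $x$ up to the last selected index with $p_i=x$, and the predecessor of $x$ in $\cA$ after that index. If nothing is selected, use threshold $0$.

In the inclusive version the selected set contains $\cR_\BH$, because $\cQ'$ does. There we raise all thresholds of $r$ to at least $\tau_{R_\BH}$, which leaves $\cR_r$ unchanged and keeps $r$ in $\mathcal P$.

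Monotonicity gives $\sum_{i\in\cR_r}\varphi_i\le\sum_{i\in\cQ'}\varphi_i$. By (E1), (E2) and (E4),
\begin{equation}\label{eq:mu}
b\mu_r\le(1+\theta)^2\{(\alpha-\eps)s+2b\Lambda/\theta\},\qquad\sum_iF_i(t_i)\le4s.
\end{equation}

\textbf{Step 3: certification.} In the counting version we may assume $s\ge R_\BH$, since $|\cR|\ge R_\BH$, and we take $r'=r$ and $k=s$.

In the inclusive version, let $k'=\lceil\eps s/(8b)\rceil\le\eps s/(4b)$ and $k=\max\{R_\BH,k'\}$. Obtain $r'\in\mathcal P$ by raising all thresholds of $r$ to at least $\tau_k$. This increases each of $\mu_r$ and $\sum_iF_i(t_i)$ by at most $m\tau_{k'}\le\eps s/(4b)$.

In both versions, $|\cR_{r'}|\ge s$, $R_\BH\le k\le m$ and $k\ge C\Lambda/(8\eps^2)$. Since $(1+\theta)^3\le1+\eps/4$, (E3) and \eqref{eq:mu} give
\[
\hat V_{r'}\le\Bigl(1+\frac\eps4\Bigr)\Bigl\{\Bigl(\alpha-\frac{3\eps}4\Bigr)s+\frac{3b\omega\Lambda}\theta\Bigr\}\le\Bigl(\alpha-\frac\eps2\Bigr)s+\frac{105\,b\omega\Lambda}\eps.
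\]
Also $v_{r'}\le10\omega s$ and $L_{r'}\le\Lambda$. For large $C$, the inequalities $m\ge s\ge Cb\omega\Lambda\eps^{-2}$ and the lower bound on $k$ imply
\[
\bar V_{r'}\le(\alpha-\eps/4)s,\qquad \alpha_k\ge\alpha-\frac1m-\sqrt{\frac{2L}k}\ge\alpha-\frac\eps4.
\]
So $(r',k)$ is certified with $k\ge R_\BH$, and $|\cR|\ge s$. The case $\cQ'=\cQ$ gives $|\cR|\ge|\cQ|$.

\textbf{Step 4: false and true discoveries.} If $\cR$ comes from a certified pair, (E5) gives $\FDP(\cR)\le\alpha$. Otherwise $\cR=\cR_\BH$ with $R_\BH\ge s_0$, and (E6) gives $\FDP(\cR)\le\alpha+\eps$.

Now let $b=1$. We may assume $\alpha+\eps<1$, since otherwise the last claim is trivial. Let $\cQ'$ be the largest extension with FDP at most $\alpha-\eps$, so that $|\cR|\ge|\cQ'|$. If $\cQ'$ contains every index, so does $\cR$, and the claim holds. Otherwise the next extension contains $\cQ$ and has FDP above $\alpha-\eps$. Hence $\TD(\cQ)\le(1-\alpha+\eps)(|\cQ'|+1)$, while $\TD(\cR)\ge(1-\alpha-\eps)|\cQ'|$. The claim follows. \qed

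\section{Proof of Theorem \ref{thm4}}

When all null hypotheses are true, $\Pr(R\ge1)\le\alpha=\Pr(R_\BH\ge1)$, the equality being that of Simes (1986). This proves (i). For the other parts we may take $m$ large.

\textbf{Step 1: one false null hypothesis.} Let $P_x$ be the model in which hypothesis $1$ is false with $p_1=x$, and the other p-values are independent uniform null p-values. Consider a baseline procedure that always rejects hypothesis $1$ under $P_x$, makes $R_0\le R$ rejections and has FDR equal to $f_0$. Its FDP is $1-1/R_0$, while any $R$ rejections have FDP at least $1-1/R$. Therefore
\begin{equation}\label{eq:slack}
0\le\E_x\Bigl[\frac1{R_0}-\frac1R\Bigr]\le\alpha-f_0.
\end{equation}
We also use a standard consequence of the data processing inequality. For probability measures $P,P_0$ and an event $E$,
\begin{equation}\label{eq:kl}
P(E)\log\{1/P_0(E)\}\le\mathrm{KL}(P\,\|\,P_0)+\log2.
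\end{equation}

\textbf{Step 2: proof of (iii).} For $x\le\alpha/m$, BH is such a baseline, with $f_0=\alpha-\alpha/m$. On the event in (iii), $1/R_\BH-1/R\ge1/(2\sqrt m)$. By \eqref{eq:slack}, this event has $P_x$-probability at most $2/\sqrt m$. Apply \eqref{eq:kl} conditionally on $p_1=x$.

\textbf{Step 3: adaptive baselines.} Let the baseline be the step-up procedure with critical values $\min\{\lambda,c(y)\tau_k\}$, where $y=(m-|S|+1)/(1-\lambda)$, and let $x\le\lambda$. Write $y_i$ for the value of $y$ when $p_i$ is replaced by $0$. By \eqref{eq:loo} and $R^{(i)}\le m$,
\[
f_0=\sum_{i=2}^m\E_x\min\Bigl\{\frac\lambda{R^{(i)}},\frac{\alpha c(y_i)}m\Bigr\}\ge\frac\alpha m\sum_{i=2}^m\E_x\bigl[c(y_i)\one\{c(y_i)\le\lambda/\alpha\}\bigr].
\]
Here $(1-\lambda)y_i-1$ is Binomial with $m-2$ trials and success probability $1-\lambda$. It follows that $(m-1)P_x(y_i=y)=y\Pr(Y_0=y)$. For both choices of $c$ below, $c(y)\le\lambda/\alpha$ whenever $y\ge\alpha m/\lambda$. Thus
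\begin{equation}\label{eq:f0}
f_0\ge\frac\alpha m\,\E\bigl[Y_0\,c(Y_0)\one\{Y_0\ge\alpha m/\lambda\}\bigr].
\end{equation}
Since $\alpha<\lambda$, Chernoff's bound gives $\eta_m:=\Pr(Y_0<\alpha m/\lambda)\le e^{-\gamma m}$ for some $\gamma=\gamma(\alpha,\lambda)>0$.

\textbf{Step 4: proof of (ii).} Take $x\le\alpha/m$ and $c(y)=\max\{1,(1-\eps)m/y\}$. This baseline rejects hypothesis $1$ and makes $\max\{R_\BH,R_\St((1-\eps)\alpha)\}$ rejections. By \eqref{eq:slack} and \eqref{eq:f0},
\[
\E\max\{Y_0,(1-\eps)m\}\le m+m\eta_m.
\]
So $\E(Z+1-\eps m)_+\le2$ by \eqref{eq:Z}. Now \eqref{eq:md} gives $\eps\ge(1-o(1))\eps_m$.

\textbf{Step 5: proof of (iv).} Take $x\le\alpha(1-\lambda)/m$ and $c(y)=m/y$. The baseline is Storey's procedure. It rejects hypothesis $1$, and $f_0\ge\alpha(1-\eta_m)$ by \eqref{eq:f0}. Since $1/R_0-1/R\ge m^{-2}$ when $R>R_0$, \eqref{eq:slack} gives $P_x(R>R_\St(\alpha))\le m^2e^{-\gamma m}$.

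The same holds with any index in place of $1$. Integrating over $x$ and summing over the $m$ indices shows that the event in (iv) has probability at most $m^2e^{-\gamma m}$ under the uniform law on $[0,1]^m$. Inequality \eqref{eq:kl} completes the proof. \qed

\end{document}
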